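# Bayesian deconvolution with sparsity priors on the whole space: convergence at every noise level in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse problems on $\mathbb R^d$ with Gaussian white noise and a known stationary operator. The unknown consists of independent, identically distributed contributions from the unit cells. Their responses have finite variance, but their law is otherwise arbitrary. Suppose that $d\le2$ and that the energy of the response to one cell has a finite spatial moment of order $d/2$. We prove that, at every noise level, the posterior of the blurred signal in a spatially confined model converges to the whole-space posterior, and that the Bayes risk is continuous in the noise level. For wavelet priors and injective convolutions, the same holds for the unknown itself.

The order $d/2$ cannot be lowered. In every dimension we construct a sparse prior and a stationary *random* operator, with all lower moments finite, for which both conclusions fail. We give rates under additional assumptions. The method also proves the stationary planar case of a conjecture of Rebeschini and van Handel on hidden Markov random fields.

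**Overview**

1. Introduction
2. A convergence theorem
3. Convergence rates
4. Examples

## 1. Introduction

**Starting question.** *A sparsity prior on $\mathbb R^d$ is usually confined to a bounded region. As the region grows, does the reconstruction forget this restriction?*

Gerth and Ramlau [1] carry the Besov priors of [2] from the torus to $\mathbb R^d$ and apply them to deconvolution. They allow only finitely many wavelets on each scale. Another approach imposes spatial decay [4]. Without such a restriction both signal and noise have infinite energy, and the usual form of Bayes' formula is unavailable.

### Besov-type random functions

Let $\{\psi_\lambda\}$ be an orthonormal basis of $L^2(\mathbb R^d)$ consisting of compactly supported wavelets and scaling functions, with levels $|\lambda|\ge0$. Assign the function with level $j$ and translation index $i$ to the cell $\lfloor2^{-j}i\rfloor\in\mathbb Z^d$.

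**Definition (adapted from Lassas, Saksman and Siltanen [2]).** For $\varsigma>d/2$, a *homogeneous wavelet prior* is the law of

$$U=\sum_{v\in\mathbb Z^d}U_v,\qquad U_v=\sum_{\lambda\text{ in cell }v}2^{-\varsigma|\lambda|}X_\lambda\psi_\lambda .$$

The coefficient families of different cells are independent and identically distributed. The $X_\lambda$ are centred and uncorrelated, with bounded variances.

This includes coefficient densities proportional to $\exp(-\alpha|x|^p/2)$ for every $p>0$. It also includes spike-and-slab laws and random trees within a cell, as in [3]. We observe

$$Y=k*U+\sigma W,\qquad \int(1+|t|)\,|k(t)|\,dt<\infty, \tag{1}$$

where $W$ is white noise on $\mathbb R^d$, independent of $U$. The kernels in [1] satisfy this condition.

### The general model

The operator may depend on a known random parameter $\omega$, whose law is invariant and ergodic under an action $(\vartheta_v)$ of $\mathbb Z^d$. For a fixed convolution, $\omega$ is absent.

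Let $(X_v)_{v\in\mathbb Z^d}$ be i.i.d. and independent of $\omega$. The response to cell $v$ is

$$Z_v=z(\vartheta_v\omega,X_v)(\,\cdot-v),$$

where $z$ is measurable with values in $L^2(\mathbb R^d)$. We assume $\mathbb E\|Z_0\|^2<\infty$ and $\mathbb E[Z_0\mid\omega]=0$. With white noise $W$ independent of $(\omega,X)$, the signal and data are

$$S=\sum_v Z_v,\qquad Y=S+\sigma W. \tag{2}$$

The sum converges in mean square on bounded sets. With $Q=[0,1)^d$, put

$$a(x)=\mathbb E\|Z_0\|^2_{L^2(x+Q)},\qquad M_\gamma=\sum_{x\in\mathbb Z^d}|x|_1^\gamma\,a(x).$$

Model (1) has $Z_v=k*U_v$. It satisfies $M_1<\infty$, because $U_0$ is supported in a fixed bounded set and $|k*U_0|^2\le\|k\|_1\,(|k|*U_0^2)$.

### Confined and whole-space posteriors

Let $\Lambda_L\uparrow\mathbb Z^d$ be nested cubes of side $L$, and let $Q_L=\Lambda_L+Q$. We use three states of knowledge:

- $\mathcal F_L$ is generated by $\omega$ and the data in $Q_L$.
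- $\mathcal F$ is generated by $\omega$ and all data.
- $\mathcal W_L$ is generated by $\mathcal F$ and $X^{\rm out}=(X_v)_{v\notin\Lambda_L}$.

Thus $\mathcal F_L\uparrow\mathcal F$ and $\mathcal W_L\downarrow\mathcal W\supset\mathcal F$. All $\sigma$-fields are completed.

Conditioning on $\mathcal W_L$ gives the confined model. Indeed, subtracting the known exterior responses leaves

$$Y^L=\sum_{v\in\Lambda_L}Z_v+\sigma W,$$

and $X^{\rm out}$ carries no further information about the interior coefficients. The starting question asks whether $\mathcal W$ and $\mathcal F$ give the same posterior.

As in [1], convergence can be expressed in the Ky Fan metric

$$\rho_K(F,F')=\inf\{\epsilon>0:\mathbb P(\|F-F'\|>\epsilon)<\epsilon\}\le(\mathbb E\|F-F'\|^2)^{1/3}.$$

### Earlier work

- For sparse priors and dense random matrices, the limiting Bayes risk can jump at a critical parameter [5, 6].
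- Area identities bound the effect of side information after averaging over a channel parameter. See [7] and, for amenable graphs, [8]. Such arguments leave exceptional parameters uncontrolled, and a jump would occur at one of these.
- In one dimension, finite-range models are closely related to filter stability [9].
- Rebeschini and van Handel [10] show that conditioning can destroy mixing in the plane. They conjecture that this cannot happen when each site of a Markov field is observed through independent sign flips, and they prove it for monotone fields.
- The critical dimension two comes from the Imry–Ma comparison of surface energy with bulk fluctuations [11], made rigorous by Aizenman and Wehr [12] and quantitative in [13]. For general spin systems these results control spatial averages of observables coupled to independent disorder. Here the data are correlated, and we identify the entire posterior without monotonicity.

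Our results concern posteriors and conditional means in correctly specified models. They do not concern MAP estimates.

## 2. A convergence theorem

**Theorem 1.** *In model (2), let $d\in\{1,2\}$ and $M_{d/2}<\infty$. Let $F$ be a square-integrable function of $(\omega,S)$ with values in a separable Hilbert space. For every $\sigma>0$,*

$$\mathbb E[F\mid\mathcal W_L]\longrightarrow\mathbb E[F\mid\mathcal F]$$

*almost surely, in mean square and in the Ky Fan metric. Moreover, the Bayes risk $\mathbb E\|F-\mathbb E[F\mid\mathcal F]\|^2$ is continuous in $\sigma\in(0,\infty)$.*

**Corollary 2.** *Consider (1) with $d\le2$, a homogeneous wavelet prior, and $\hat k\ne0$ almost everywhere. Put $U^L=\sum_{v\in\Lambda_L}U_v$. For every $\sigma>0$:*

1. *The posterior of any finite set of coefficients given $Y^L$ converges weakly, almost surely, to its posterior given $Y$.*
2. *$\mathbb E[U^L\mid Y^L]\to\mathbb E[U\mid Y]$ in mean square on bounded sets.*
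3. *$L^{-d}\,\mathbb E\|U^L-\mathbb E[U^L\mid Y^L]\|^2$ converges to $r(\sigma)=\mathbb E\|U_0-\mathbb E[U_0\mid Y]\|^2$, and $r$ is continuous.*

**Main idea.** For short-range responses, the exterior supplies information of order $L^{d-1}$. This is worth no more than a relative noise reduction of order $1/L$. On the other hand, a relative change of order $L^{-d/2}$ cannot be detected with certainty from $L^d$ observations. For $d\le2$ the two estimates can be combined. Rescaling by an undetectable amount is also the device in [14].

### Information from the exterior

Let $Y^{\rm out}$ be the data outside $Q_L$. Let $\tilde Y$ be an observation of $S$ on $Q_L$ with noise level $\sigma/\sqrt2$. Writing $I$ for mutual information, define

$$b_L=I(\tilde Y;X^{\rm out},Y^{\rm out}\mid\omega).$$

**Lemma 3.** *For $0\le\gamma\le1$ we have $b_L\le2\sigma^{-2}M_\gamma L^{d-\gamma}$. In all cases $b_L=o(L^d)$.*

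*Proof.* Split $S=S^{\rm in}+S^{\rm out}$ according to whether $v\in\Lambda_L$. The families $X^{\rm in}$ and $X^{\rm out}$ are independent. Given $(\omega,X)$, so are $\tilde Y$ and $Y^{\rm out}$. The chain rule therefore gives

$$b_L\le I(\tilde Y;X^{\rm out}\mid X^{\rm in},\omega)+I(X^{\rm in};Y^{\rm out}\mid X^{\rm out},\omega).$$

The Gaussian channel bound $I(f;f+\sigma W)\le\mathbb E\|f\|^2/(2\sigma^2)$ yields

$$b_L\le\sigma^{-2}\left(\mathbb E\|S^{\rm out}\|^2_{L^2(Q_L)}+\mathbb E\|S^{\rm in}\|^2_{L^2(Q_L^c)}\right).$$

The responses are uncorrelated, so each expectation is at most $L^{d-1}\sum_xa(x)\min(|x|_1,L)$. The first claim follows from $\min(|x|_1,L)\le|x|_1^\gamma L^{1-\gamma}$. The second follows by dominated convergence. ∎

### A finite-dimensional estimate

Let $\xi\in\mathbb R^n$ be square integrable, and let $\mathcal O,\mathcal G$ be random elements. Let $\epsilon$ be standard normal and independent of $(\xi,\mathcal O,\mathcal G)$. Define

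$$y^\tau=\xi+\tau^{-1/2}\epsilon,\qquad g_\tau=\mathbb E[\xi\mid y^\tau,\mathcal O],\qquad C_\tau=\operatorname{Cov}(\xi\mid y^\tau,\mathcal O).$$

Put $\varphi(\tau)=n^{-1}\mathbb E|\xi-g_\tau|^2$. Let $w(\tau)$ be the same risk when $\mathcal G$ is also known. Both functions are nonincreasing, and $w\le\varphi\le1/\tau$.

We use two published identities (Guo, Shamai and Verdú [15]; Payaró and Palomar [16]):

$$I(\xi;y^\tau\mid\mathcal O)=\frac n2\int_0^\tau\varphi,\qquad -n\varphi'(\tau)=\mathbb E\|C_\tau\|_F^2. \tag{3}$$

Set $b=I(y^2;\mathcal G\mid\mathcal O)$, where $y^2$ means $y^\tau$ at $\tau=2$. Applying the first identity with and without $\mathcal G$ gives $\int_0^2(\varphi-w)=2b/n$. By monotonicity,

$$\varphi(1+\delta)\le w(1)+\frac{2b}{n\delta},\qquad0<\delta\le1. \tag{4}$$

Let $P_\tau$ be the law of $(\xi,\mathcal O,y^\tau)$. For $2\tau'>\tau$, a Gaussian integral gives

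$$\int\Big(\frac{dP_{\tau'}}{dP_\tau}\Big)^2dP_\tau=\Big(1-\frac{(\tau'-\tau)^2}{\tau'^2}\Big)^{-n/2}. \tag{5}$$

**Lemma 4.** *Let $\mathcal E=|\xi-g_1|^2/n$. For $0\le m\le1$ and $1\le t\le\sqrt n/4$,*

$$m-w(1)\le\frac{2b}{t\sqrt n}+5e^{3t^2}\Big(P_1(\mathcal E<m)^{1/2}+n^{-1/64}\Big).$$

*Proof.* Put $\delta=t/\sqrt n$, $K=e^{2t^2}$ and $\eta=n^{-1/48}$. By (5) and Cauchy–Schwarz, every event $A$ satisfies

$$P_{\tau'}(A)\le K\,P_\tau(A)^{1/2}\qquad\text{for }\tau,\tau'\in[1,1+2\delta]. \tag{6}$$

By (3) and $\varphi(1)\le1$, some $\tau\in[1+\delta,1+2\delta]$ satisfies

$$\mathbb E\|C_\tau\|_F^2\le n/\delta\le n^{3/2}.$$

Regard $g=g_1$ and $g'=g_\tau$ as functions of the same argument $(y,\mathcal O)$. We first show that they are close. Let $u=(g'-g)/|g'-g|$, with $u=0$ where $g'=g$, and put

$$A=\{|g'-g|>\eta\sqrt n\},\qquad B=\{|\langle\xi-g',u\rangle|>\eta\sqrt n/2\}.$$

Under $P_\tau$, the second moment of $\langle\xi-g',u\rangle$ is at most $\mathbb E\|C_\tau\|_F\le n^{3/4}$. Chebyshev's inequality and (6) give

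$$P_1(B)\le\beta:=2Kn^{-1/8}/\eta.$$

On $A\setminus B$ we have $\langle\xi-g,u\rangle\ge\eta\sqrt n/2$. Both $A$ and $u$ depend only on $(y,\mathcal O)$, and $g$ is the conditional mean under $P_1$. Hence

$$0=\int_A\langle\xi-g,u\rangle\,dP_1\ge\frac{\eta\sqrt n}2\,(P_1(A)-\beta)-\sqrt{n\beta}.$$

It follows that

$$P_1(A)\le3\sqrt\beta/\eta\le5Kn^{-1/32},$$

where the first inequality is trivial if $\beta>1$.

Outside $A\cup\{\mathcal E<m\}$ we have $|\xi-g'|^2/n\ge m-2\eta$. Using (6) once more,

$$\varphi(\tau)\ge m-2\eta-K\big(P_1(\mathcal E<m)+5Kn^{-1/32}\big)^{1/2}.$$

Combine this with $\varphi(\tau)\le\varphi(1+\delta)$ and (4). ∎

To apply the lemma, fix a unit vector $e\in L^2(Q)$ and put

$$n=L^d,\qquad \xi_v=\sigma^{-1}\langle S,e(\cdot-v)\rangle,\quad v\in\Lambda_L. \tag{7}$$

The corresponding normalized coordinates of $Y$ form $y^1$. Let $Y^\perp$ be the data in $Q_L$ orthogonal to these coordinates. We use two choices:

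- **(A)** $\mathcal O=(\omega,Y^\perp,Y^{\rm out})$ and $\mathcal G=X^{\rm out}$. Then $g_1=\mathbb E[\xi\mid\mathcal F]$.
- **(B)** $\mathcal O=(\omega,Y^\perp)$ and $\mathcal G=(X^{\rm out},Y^{\rm out})$. Then $g_1=\mathbb E[\xi\mid\mathcal F_L]$.

In both cases $w(1)$ is the risk given $\mathcal W_L$. The pair $(y^2,Y^\perp)$ can be produced from $\tilde Y$ by adding independent noise. Thus the chain rule and data processing give $b\le b_L$.

### Proof of Theorem 1

*Step 1: conditional means.* Put

$$m_*=\mathbb E\operatorname{Var}(\xi_0\mid\mathcal F),\qquad w_*=\mathbb E\operatorname{Var}(\xi_0\mid\mathcal W).$$

Both $\sigma$-fields are translation invariant, so $w(1)\le w_*\le m_*\le1$.

Use choice (A). The system $(\omega,X,W)$ is ergodic, being the product of an ergodic system and an i.i.d. field. By the ergodic theorem, $\mathcal E\to m_*$ in probability. Lemma 3 with $\gamma=d/2$ gives $b\le C\sqrt n$.

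Fix $0\le m<m_*$ and $t\ge1$, and let $L\to\infty$ in Lemma 4. We obtain $m-w_*\le2C/t$. Letting $t\to\infty$ and $m\uparrow m_*$ gives $w_*=m_*$, which is also clear if $m_*=0$. By orthogonality,

$$\mathbb E[\xi_v\mid\mathcal W]=\mathbb E[\xi_v\mid\mathcal F]\qquad\text{for all }v\text{ and }e. \tag{8}$$

*Step 2: conditional laws.* Translate an orthonormal basis of $L^2(Q)$ to all cells. Let $\zeta$ consist of finitely many coordinates of $S$ in this basis. Let $y$ be the corresponding coordinates of $Y$, and $Y'$ the remaining data.

Write $\pi$ for the law of $\zeta$ given $(\omega,Y')$, and $\pi_L$ for its law given $(\omega,Y',X^{\rm out})$. By reverse martingale convergence, $\pi_L$ converges weakly, almost surely, to the law $\pi_\infty$ given the intersection $\mathcal W'$ of these $\sigma$-fields.

Let $\chi$ be the $\mathcal N(0,\sigma^2I)$ density. Bayes' formula gives

$$\mathbb E[\zeta\mid\mathcal W_L]=y+\sigma^2\nabla\log(\pi_L*\chi)(y),$$

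and likewise for $\mathcal F$ and $\pi$. Since $\chi$ and $\nabla\chi$ are bounded and continuous, (8) implies

$$\nabla\log(\pi_\infty*\chi)(y)=\nabla\log(\pi*\chi)(y)\quad\text{almost surely}.$$

Both $\pi$ and $\pi_\infty$ are $\mathcal W'$-measurable. Given $\mathcal W'$, the vector $y$ has a strictly positive density. The two continuous gradients therefore agree everywhere. Hence $\pi_\infty*\chi=\pi*\chi$, and Fourier transformation gives $\pi_\infty=\pi$.

The law of $\zeta$ given $\mathcal W_L$ is proportional to $\chi(y-z)\pi_L(dz)$, so it converges to the law given $\mathcal F$. Thus $(\omega,S)$ has the same conditional law given $\mathcal W$ and given $\mathcal F$. Reverse martingale convergence proves the first assertion.

*Step 3: continuity.* For fixed $L$, the joint law of $(\omega,X,\sigma^{-1}Y|_{Q_L})$ is continuous in $\sigma$ in total variation, by the Cameron–Martin theorem. The same is true of $(\omega,X,\sigma^{-1}Y^L)$.

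The risks given $\mathcal F_L$ and $\mathcal W_L$ are therefore continuous in $\sigma$ for bounded $F$. This extends to square-integrable $F$, since the square root of a risk is $1$-Lipschitz in $F$. Taking monotone limits in $L$ shows, in every dimension, that

$$\text{the risk given }\mathcal F\text{ is upper semicontinuous, and the risk given }\mathcal W\text{ is lower semicontinuous.} \tag{9}$$

By Step 2 these risks coincide, so they are continuous. ∎

### Proof of Corollary 2

The map $h\mapsto\sum_\lambda2^{-\varsigma|\lambda|}X_\lambda\langle\psi_\lambda,h\rangle$ is bounded from $L^2(\mathbb R^d)$ to $L^2(\mathbb P)$. For compactly supported $f\in L^2$, it sends $k(-\cdot)*f$ to $\langle S,f\rangle$. These convolutions are dense because $\hat k\neq0$ almost everywhere. Each $X_\lambda$ is therefore a measurable function of $S$.

Theorem 1 now gives assertion 1 and the continuity of $r$. It also gives assertion 2, since $U^L=U$ on any fixed bounded set for large $L$.

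By orthogonality of the wavelets, the risk in assertion 3 is the average of $\mathbb E\|U_v-\mathbb E[U_v\mid\mathcal W_L]\|^2$ over $v\in\Lambda_L$. Each term is at most $r(\sigma)$. If $v+\Lambda_R\subset\Lambda_L$, the term is at least the risk of $U_0$ given $\mathcal W_R$. Let $L\to\infty$ and then $R\to\infty$. ∎

**Remark.** In any dimension, (4) and $b_L=o(L^d)$ give (8) whenever the risk of $\langle S,e\rangle$ is continuous at $\sigma$. This risk is monotone, and countably many $e$ suffice. The convergence assertion thus holds outside a countable set of noise levels. This is what area arguments give. Lemma 4 removes the exceptional set for $d\le2$.

## 3. Convergence rates

For the local measurements (7) of the blurred signal, define

$$G_L=L^{-d}\sum_{v\in\Lambda_L}\mathbb E\big(\mathbb E[\xi_v\mid\mathcal W_L]-\mathbb E[\xi_v\mid\mathcal F_L]\big)^2 .$$

Since $\mathcal F_L\subset\mathcal F\subset\mathcal W_L$, this bounds the mean square distance of either estimate from the whole-space estimate. In the norm $L^{-d/2}|\cdot|$, their Ky Fan distances from it are at most $G_L^{1/3}$.

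**Theorem 5.** *In model (2), assume $M_1<\infty$.*

1. *If $d=1$, then $G_L\le17\,\sigma^{-1}M_1^{1/2}L^{-1/4}$.*
2. *Let $d=2$, let $\omega$ be absent, and let $Z_0$ be supported in a fixed ball. Then $G_L\le C(\log\log L)^{-1/2}$ for $L\ge3$. The constant depends only on the ball and on $\sigma^{-2}\mathbb E\|Z_0\|^2$.*
3. *Let $d$ be arbitrary, and suppose that the finite-dimensional laws of $S$ given $\omega$ are log-concave. Then $G_L\le5\,\sigma^{-1}M_1^{1/2}L^{-1/2}$, and the conclusions of Theorem 1 hold.*

Part 3 covers model (1) with independent Besov coefficients and $p\ge1$. Parts 1 and 2 need no convexity.

*Proof.* Use choice (B), so that $G_L=\varphi(1)-w(1)\le1$. Since $\xi-g_\tau=-\tau^{-1/2}(\epsilon-\mathbb E[\epsilon\mid y^\tau,\mathcal O])$,

$$\mathbb E\big(|\xi-g_\tau|^2/n\big)^2\le48\qquad(\tau\ge1). \tag{10}$$

*Part 1.* Suppose $\delta\sqrt n\le1/2$. By (5), the $\chi^2$-divergence of $P_1$ from $P_{1+\delta}$ is at most $2n\delta^2$. Use $g_{1+\delta}$ as an estimator under $P_1$. Cauchy–Schwarz and (10) give

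$$\varphi(1)\le\varphi(1+\delta)+10\,\delta\sqrt n.$$

Take $\delta\sqrt n=(b/\sqrt n)^{1/2}$ and apply (4). This gives $G_L\le12(b/\sqrt n)^{1/2}$. The bound is trivial if the chosen value exceeds $1/2$, and follows by letting $\delta\downarrow0$ if $b=0$. Now use Lemma 3.

*Part 2.* We may assume that $L$ is large. Let $f(\ell)$ denote $\varphi(1)$ for a square of side $\ell$. Put

$$R=\lceil\log L\rceil,\qquad J=\lfloor\log L/(2\log R)\rfloor.$$

The numbers $f(R^i)$ are nonincreasing and lie in $[0,1]$. For some $1\le i<J$, the sides $\ell=R^i$ and $L'=R\ell$ therefore satisfy $f(\ell)-f(L')\le1/(J-1)$.

Divide the $L'$-square into $R^2$ blocks of side $\ell$. Let $\tilde g$ estimate each block by its conditional mean given the data in that block. With $n=L'^2$,

$$\mathbb E|g_1-\tilde g|^2/n=f(\ell)-f(L').$$

Errors in blocks that do not touch are independent. By (10), the variable $|\xi-\tilde g|^2/n$ has mean $f(\ell)$ and variance at most $432/R^2$. Cauchy–Schwarz now gives $\mathbb E|\mathcal E-f(\ell)|\le CJ^{-1/2}$.

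Apply Lemma 4 with $m=(f(\ell)-J^{-1/4})_+$. Since $n\ge R^4$,

$$G_{L'}\le J^{-1/4}+C/t+Ce^{3t^2}\big(J^{-1/8}+R^{-1/16}\big).$$

For $t^2=(\log\log L)/100$ this is at most $C(\log\log L)^{-1/2}$.

Finally, pack $\Lambda_L$ with $L'$-squares. Passing to a subsquare shrinks $\mathcal F_L$ and enlarges $\mathcal W_L$. Hence $G_L\le G_{L'}+2L'/L$, and $L'\le\sqrt L$.

*Part 3.* The law of $\xi$ given $\mathcal O$ is log-concave. To see this, condition on $\omega$ and finitely many data coordinates, then pass to the weak limit. The Brascamp–Lieb inequality [17] says that a log-concave law tilted by $e^{-\tau|y-x|^2/2}$ has covariance at most $I/\tau$. By (3), $|\varphi'|\le1$ on $[1,2]$.

Then (4) gives $G_L\le\delta+2b/(n\delta)$, hence $G_L\le3(b/n)^{1/2}$. Lemma 3 gives the stated rate. Since $w(1)\le w_*\le m_*\le\varphi(1)$, equation (8) holds, and Steps 2 and 3 apply. ∎

## 4. Examples

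### 4.1 Markov random field priors in the plane

Let $X$ be a stationary ergodic field on $\mathbb Z^2$ with values in a finite subset of $\mathbb R$. Assume that it is Markov of finite range: given the exterior sites within a fixed distance of a finite set, the field on that set is independent of the remaining exterior.

**Theorem 6.** *Suppose that either*

- *$Y_v=X_v+\sigma W_v$ with $\sigma>0$ and standard normal $W_v$, or*
- *$X_v\in\{-1,1\}$ and $Y_v=X_v\varepsilon_v$, where $\varepsilon_v=-1$ with probability $p\in(0,1/2)$ and $\varepsilon_v=1$ otherwise.*

*Let the noise be i.i.d. and independent of $X$. Then, for every finite $V$ and every configuration $x$,*

$$\mathbb E\big|\mathbb P(X_V=x\mid Y,X_{\Lambda_L^c})-\mathbb P(X_V=x\mid Y)\big|\longrightarrow0 .$$

This property is called conditional mixing in [10]. Stationary mixing fields are ergodic, so the second case proves the stationary planar case of the conjecture made there.

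*Proof.* The Markov property bounds $I(X_{\Lambda_L};X_{\Lambda_L^c})$ by the entropy of a boundary layer, which is $O(L)$. This replaces Lemma 3. In the Gaussian case, Steps 1 and 2 then apply unchanged.

For sign flips, take $\xi=X_{\Lambda_L}$ and replace $\tau$ by $\theta=1-2p$. The risks are at most $1$ and nonincreasing in $\theta$. We verify the three other ingredients of Lemma 4, with constants uniform on compact subsets of $(0,1)$.

Let $\mu_v$ be the conditional mean of $\xi_v$ given all data except $Y_v$. Including $Y_v$ changes it to

$$\frac{\mu_v+\theta Y_v}{1+\theta\mu_vY_v}. \tag{11}$$

This is strictly increasing in $\mu_v$, with derivative at most $c_\theta=(1+\theta)/(1-\theta)$.

*Change of measure.* The integral in (5) becomes $(1+(\theta'-\theta)^2/(1-\theta^2))^n$. Hence (6) holds with $K=e^{Ct^2}$.

*Covariance.* Let $c$ be the covariance of $\xi_u$ and $\xi_v$ given all data except $Y_v$. Observing $Y_v$ reduces the expected variance of $\xi_u$ by $\theta^2c^2/(1-\theta^2\mu_v^2)$. The derivative of this reduction with respect to the channel parameter at $v$ is at least $2\theta c^2$. The covariance after observing $Y_v$ is $c(1-\theta^2)/(1+\theta\mu_vY_v)^2$. Summing over $u,v$ gives

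$$-n\varphi'(\theta)\ge2\theta c_\theta^{-2}\,\mathbb E\|C_\theta\|_F^2 .$$

*Area bound.* Define $\bar\mu_v$ like $\mu_v$, with $X^{\rm out}$ also known. Put $\Psi(\mu)=\mu\operatorname{artanh}(\theta\mu)$. Differentiating the entropies one site at a time gives

$$\frac d{d\theta}I(Y_{\Lambda_L};X^{\rm out}\mid\mathcal O)=\sum_v\mathbb E[\Psi(\bar\mu_v)-\Psi(\mu_v)]\ge\theta\sum_v\mathbb E(\bar\mu_v-\mu_v)^2 .$$

The inequality holds because $\Psi(\mu)-\theta\mu^2$ is convex. By (11), the last expression is at least $\theta c_\theta^{-2}n(\varphi-w)$. Integration gives (4), with a different constant.

The proofs of Lemma 4 and Step 1 now give (8). As in Step 2, the laws $\pi_\infty$ and $\pi$ of $X_V$ then produce the same posterior means for every value of $Y_V$. By (11), they produce the same single-site conditional laws for $Y_V$. These determine the strictly positive joint law of $Y_V$. The channel matrix is invertible, so $\pi_\infty=\pi$, and Bayes' formula finishes the proof. ∎

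### 4.2 A sparse model with a phase transition

**Theorem 7.** *For every $d\ge1$ there is a model (2), with a stationary random linear operator and $M_\gamma<\infty$ for all $\gamma<d/2$, having the following properties. The signal has a constant value $S_0$ on $Q$. At some $\sigma_*>0$, the Bayes risk of $S_0$ jumps by at least $1/5$, and*

$$\lim_{L\to\infty}\mathbb E\big(\mathbb E[S_0\mid\mathcal W_L]-\mathbb E[S_0\mid\mathcal F]\big)^2\ge1/5 .$$

The construction uses Shannon's random coding argument and resembles sparse superposition codes [18]. Each scale sharpens a transition created by the preceding ones.

*Proof.* All signals will be constant on cells, so we work on $\mathbb Z^d$ and write $N=\sigma^2$.

*The model.* Put $j_0=700$, $\Delta_{j_0}=1/4$ and $N_{j_0}=2$. For $j>j_0$ define

$$n_j=2^{jd},\qquad \Delta_j=j^2n_j^{-1/2},\qquad P_j=2\Delta_{j-1},\qquad N_j=N_{j-1}-\Delta_{j-1}.$$

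Then $\sum P_j\le1$ and $N_j\downarrow N_*\ge3/2$.

The parameter $\omega$ consists of a uniformly shifted system of nested dyadic partitions and independent dictionaries. Each cube $B$ of side $2^j$, $j>j_0$, has $T_j$ independent vectors $G_{B,m}\sim\mathcal N(0,P_jI_B)$. The sizes $T_j$ are chosen below. The dictionaries can be read from i.i.d. marks at the lowest corners of the cubes. Since the random dyadic shift is ergodic, so is $\omega$.

For each site $v$ and level $j$, independently choose a uniformly distributed coordinate vector $X_{v,j}\in\mathbb R^{T_j}$. If $v$ is the lowest corner of a level-$j$ cube $B$, the operator maps the $m$-th coordinate vector to $G_{B,m}$. Otherwise it maps it to zero. Subtracting the known means given $\omega$ produces a model (2) and changes no risk, so we omit this subtraction. For $\gamma<d/2$,

$$M_\gamma\le\sum_jP_j(d\,2^j)^\gamma<\infty .$$

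Let $h_j(N)$ be the differential entropy per site, given $\omega$, of the levels up to $j$ plus noise on a level-$j$ cube. Thus $h_{j_0}(N)=\frac12\log(2\pi eN)$. By (3), an entropy $h$ of this kind and its risk per site $\rho$ satisfy

$$h'(N)=\frac{N-\rho(N)}{2N^2}. \tag{12}$$

The derivative is half the Fisher information per site, which decreases under convolution [19]. Hence $h$ is concave.

*Fluctuations.* Consider finitely many levels on a union of complete cubes with $n$ sites. Let $p$ be the density of the data given $\omega$. We claim that

$$\operatorname{Var}(\log p(Y))\le3n\qquad(N\ge1), \tag{13}$$

where the variance includes the randomness of the dictionaries.

By exchangeability, we may suppose that each cube uses its first vector. For a competing selection $m$, the residual $r_m=Y-S(m)$ is a linear function of the underlying standard Gaussians. Its covariance is at most $(N+2)I$. By Jensen's inequality, the gradient with respect to these Gaussians satisfies

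$$|\nabla\log p(Y)|^2\le\frac{N+2}{N^2}\sum_m\mathbb P(m\mid Y,\omega)\,|r_m|^2 .$$

A posterior sample has the same joint law with $Y$ as the true signal. The sum therefore has expectation $nN$. The Gaussian Poincaré inequality proves (13).

*Adding one level.* Write $n=n_j$ and $R_j=n^{-1}\log T_j$, and put

$$u_j(N)=\min\{h_{j-1}(N)+R_j,\ h_{j-1}(N+P_j)\}.$$

For $N\ge1$ we claim that

$$u_j(N)-3n^{-1/2}\le h_j(N)\le u_j(N). \tag{14}$$

The first upper bound follows by revealing the new index. The second follows by removing the conditioning on the new dictionary.

For the lower bound, let $q_N$ be the conditional density of the lower levels plus noise. Write the data as $Y=Y_0+G_1$, where $Y_0$ has density $q_N$. Jensen's inequality, applied to the unused new vectors, gives

$$\mathbb E\log p(Y)\le\mathbb E\log\big(T_j^{-1}q_N(Y_0)+q_{N+P_j}(Y)\big).$$

The logarithms of the two summands have means $-n(h_{j-1}(N)+R_j)$ and $-nh_{j-1}(N+P_j)$. By (13), each has variance at most $3n$. The right side is therefore at most $-nu_j(N)+\sqrt{3n}+\log2$. This proves (14).

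*Sharpening the transition.* Choose

$$T_j=\big\lceil\exp\big(n_j[h_{j-1}(N_j+P_j)-h_{j-1}(N_j)]\big)\big\rceil .$$

The two terms defining $u_j(N_j)$ then differ by at most $n_j^{-1}\log 2$. By (14) and concavity,

$$h_j(N_j)-h_j(N_j-\Delta_j)\ge\Delta_jh_{j-1}'(N_j)-4n_j^{-1/2},$$

$$h_j(N_j+\Delta_j)-h_j(N_j)\le\Delta_jh_{j-1}'(N_j+P_j)+3n_j^{-1/2}.$$

Put $\kappa_j=h_j'(N_j-\Delta_j)-h_j'(N_j+\Delta_j)$. Since $N_j=N_{j-1}-\Delta_{j-1}$ and $N_j+P_j=N_{j-1}+\Delta_{j-1}$, concavity gives $\kappa_j\ge\kappa_{j-1}-7/j^2$. As $\kappa_{j_0}=4/63$,

$$\kappa_j\ge\frac4{63}-\frac1{100}>\frac1{20}\qquad\text{for all }j .$$

We also have $0\le h_j-h_{j-1}\le P_j/(2N)$. Thus $h_j$ converges locally uniformly to a concave function $h_\infty$. The intervals $[N_j-\Delta_j,N_j+\Delta_j]$ shrink to $N_*$, so

$$h_\infty'(N_*-)-h_\infty'(N_*+)\ge1/20. \tag{15}$$

*The whole-space risk.* The entropy per site of the full data on $\Lambda_L$, given $\omega$, converges to $h_\infty$. Indeed, levels above $j$ change it by at most $\sum_{i>j}P_i/(2N)$. For the remaining levels, complete level-$j$ cubes cover all but $o(L^d)$ sites.

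By martingale convergence and stationarity, the risk per site given $\mathcal F_L$ converges to the whole-space risk $\rho(N)$. Derivatives of concave functions converge wherever the limit is differentiable. At these points (12) gives $\rho(N)=N-2N^2h_\infty'(N)$. By (15),

$$\rho(N_*+)-\rho(N_*-)\ge N_*^2/10>1/5 .$$

Finally, (9) shows that at $N_*$ the risk given $\mathcal F$ equals $\rho(N_*+)$, while the risk given $\mathcal W$ is at most $\rho(N_*-)$. The difference of these two risks is the limit in the theorem. ∎

Thus the moment order in Theorem 1 is optimal in model (2). For $d\ge3$, a finite first moment no longer suffices. The example uses a random operator of unbounded range. It remains open whether a fixed, rapidly decaying convolution with a non-log-concave prior can have a critical noise level when $d\ge3$.

## References

1. D. Gerth, R. Ramlau, *A stochastic convergence analysis for Tikhonov-Regularization with sparsity constraints*, talk at AIP 2013, Daejeon; see also Inverse Problems 30, 2014.
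2. M. Lassas, E. Saksman, S. Siltanen, *Discretization-invariant Bayesian inversion and Besov space priors*, Inverse Probl. Imaging 3, 2009.
3. H. Kekkonen, M. Lassas, E. Saksman, S. Siltanen, *Random tree Besov priors – Towards fractal imaging*, arXiv:2103.00574.
4. A. Horst, T. Jahn, F. Voigtlaender, *Besov regularity of random wavelet series*, arXiv:2411.18155.
5. G. Reeves, H. Pfister, *The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact*, IEEE Trans. Inform. Theory 65, 2019.
6. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, PNAS 116, 2019.
7. C. Méasson, A. Montanari, T. Richardson, R. Urbanke, *The generalized area theorem and some of its consequences*, IEEE Trans. Inform. Theory 55, 2009.
8. A. El Alaoui, A. Montanari, *On the computational tractability of statistical estimation on amenable graphs*, Probab. Theory Related Fields 181, 2021.
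9. R. van Handel, *The stability of conditional Markov processes and Markov chains in random environments*, Ann. Probab. 37, 2009.
10. P. Rebeschini, R. van Handel, *Phase transitions in nonlinear filtering*, Electron. J. Probab. 20, 2015.
11. Y. Imry, S.-K. Ma, *Random-field instability of the ordered state of continuous symmetry*, Phys. Rev. Lett. 35, 1975.
12. M. Aizenman, J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Comm. Math. Phys. 130, 1990.
13. P. Dario, M. Harel, R. Peled, *Quantitative disorder effects in low-dimensional spin systems*, Comm. Math. Phys. 405, 2024.
14. S. Chatterjee, *A general method for lower bounds on fluctuations of random variables*, Ann. Probab. 47, 2019.
15. D. Guo, S. Shamai, S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory 51, 2005.
16. M. Payaró, D. Palomar, *Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels*, IEEE Trans. Inform. Theory 55, 2009.
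17. H. Brascamp, E. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. 22, 1976.
18. A. Joseph, A. Barron, *Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity*, IEEE Trans. Inform. Theory 58, 2012.
19. A. J. Stam, *Some inequalities satisfied by the quantities of information of Fisher and Shannon*, Information and Control 2, 1959.
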